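# Nonlinear Sensing Outperforms Linear Sensing with Generative Priors If and Only If One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on compressed sensing with generative priors suggest that a neural network makes a better sensor than a matrix. We determine when such an advantage is possible and how large it can be. With unlimited computation, a stable nonlinear sensor with $m$ outputs is always matched by $O(m+\log n)$ linear measurements. We prove that, for efficient recovery, nonlinear sensing has an advantage if and only if one-way functions exist, and that the advantage is then essentially the largest possible. For all $\varepsilon,\gamma\in(0,1)$ we construct an invertible ReLU generator on $\mathbb R^n$ with bounded condition number and latent sparsity $s=\lceil n^\gamma\rceil$. A ReLU sensor with $O(s\log(n/s))$ outputs, followed by hard thresholding in the latent space, recovers all of its signals stably. Yet every efficient scheme that takes $m$ linear measurements incurs relative squared error at least $1-m/n-\varepsilon$, which is essentially the error obtained with no prior at all. This holds for learned and adaptive measurements, and at exponentially small noise. Nonlinear digital sensors below any prescribed polynomial size can likewise be held to the rate–distortion function of white noise.

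## 1 Introduction

A compressed sensing (CS) system records a signal $x\in\mathbb R^n$ through a short vector

$$y=\mathcal A(x)\in\mathbb R^m,$$

and relies on prior knowledge to reconstruct it. Suppose first that $x$ is $s$-sparse in an orthonormal basis. A nonlinear sensor can compute all the coefficients and keep the large ones. The founding result of CS is that this effort is unnecessary: in any basis, $O(s\log(en/s))$ random linear measurements allow stable recovery in polynomial time [5, 10].

A generative prior replaces the basis by a neural network. In the model of Killedar, Pokala and Seelamantula [22],

$$x\approx G(z),\qquad \|z\|_0\le s,$$

where the latent dimension may be as large as $n$. The most benign case is a generator that is invertible, well conditioned, and easy to evaluate in both directions. Such a generator is a nonlinear change of basis.

In this paper, we ask whether linear sensing remains competitive with nonlinear sensing in this setting. We show that it can fail completely, even in the benign case, and that this failure is equivalent to the basic assumption of cryptography.

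## 2 Prior Art

Bora et al. [4] introduced CS with generative priors, together with the set-restricted eigenvalue condition (S-REC). Their measurement bounds are proportional to the latent dimension, and nearly matching lower bounds appear in [21, 25]. Asim et al. [1] used invertible networks as priors. Wu, Rosca and Lillicrap [31] trained a neural sensor to preserve distances. Killedar et al. [22] combined such a sensor with a sparse latent vector and proximal steps. They observed that it outperforms a linear sensor, but their theory covers only the linear case.

Information-theoretic results point the other way. For i.i.d. discrete–continuous sources, Wu and Verdú [32] showed that random linear encoders attain the same phase transition as optimal nonlinear ones. Indyk and Naor [19] showed that random projections preserve approximate nearest neighbors in sets of low doubling dimension. Jalali and Maleki [20] turned any compression code into a CS decoder based on exhaustive search.

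Efficient decoders are known for random networks [16], and when an accurate projection onto the model is available [28]. Beygi et al. [3] asked whether a given compression code can be used for polynomial-time recovery. They answered positively when the codec returns the nearest codeword, exactly or up to a small additive error. Hegde, Indyk and Schmidt [18] showed that a constant-factor approximate projection can stall one particular algorithm, model-based iterative hard thresholding.

On the negative side, inverting a ReLU network is NP-hard [24]. Gupta et al. [14] showed that one-way functions make posterior sampling with diffusion priors intractable for a measurement matrix chosen with the instance. Neither result compares sensors. The closest precedent for our argument is in learning theory. Decatur, Goldreich and Ron [7], and later Servedio [27], hid pseudorandom seeds inside a concept in order to separate statistical from computational sample complexity.

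### 2.1 Motivation and Contribution

The advantage reported in [22] might disappear with a better matrix or a better decoder. We show that, for some generators, no such improvement exists. Assuming one-way functions, we construct a well-conditioned invertible generator with the following properties.

- Every efficient scheme with $m$ adaptive linear measurements has relative squared error about $1-m/n$ or more (Theorem 1).
- A ReLU sensor with $O(s\log(n/s))$ outputs suffices, and the latent proximal iteration converges geometrically (Theorem 3).
- Digital nonlinear sensors below a prescribed polynomial size also gain nothing from the prior (Theorem 4).

Conversely, without one-way functions, efficient linear sensing matches every stable nonlinear sensor (Theorem 2). This gives the equivalence in the title (Corollary 1).

Theorems 1 and 4 are the main contribution. Theorems 2 and 3 follow from standard techniques. The difficulty is that the latent vector must be readable from the signal by a Lipschitz map, yet hidden from almost $n$ adaptive measurements of very high precision. Our construction borrows secure sketches [9], extraction by bounded independence [29], the alternation of extraction with pseudorandom generation [11], and additive coupling layers [8].

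## 3 Signal and Sensing Models

All objects are families indexed by $n$, which is taken sufficiently large. *Efficient* means computable by Boolean circuits of size polynomial in $n$. A ReLU network has *polynomial size* if it has polynomially many neurons and rational weights of polynomial bit length. A quantity is *negligible* if it is eventually below every inverse polynomial. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Union of Submanifolds

For a generator $G:\mathbb R^k\to\mathbb R^n$, the signal set of [22] is $\mathcal S_{s,G}=\{G(z):\|z\|_0\le s\}$. We call $G$ an *$L$-flow* if $k=n$, $G$ is a bijection, and both $G$ and $G^{-1}$ are $L$-Lipschitz ReLU networks of polynomial size.

A *model* consists of a polynomial-size ReLU generator $G$, an efficiently samplable $s$-sparse random vector $z$, and a noise level $\tau\in[2^{-n},1]$. The sensor is applied to

$$x=G(z)+\tau g,\qquad g\sim\mathcal N(0,I_n).\tag{1}$$

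Some noise is necessary. Without it, a single measurement with geometrically growing weights would list all coordinates of a finite-precision signal.

**Definition 1.** A sensor $\mathcal A$ is *$\Gamma$-stable* if, for all $x_1,x_2\in\mathcal S_{s,G}$,

$$\Gamma^{-1}\|x_1-x_2\|\le\|\mathcal A(x_1)-\mathcal A(x_2)\|\le\Gamma\|x_1-x_2\|.$$

The left inequality is the S-REC of [4] with no additive slack.

### 3.2 Efficient Linear Sensing

**Definition 2.** An *efficient linear scheme with $m$ measurements* is a polynomial-size Boolean circuit with at most $m$ measurement gates, whose output is a vector $\hat x$. A measurement gate receives a vector $a$ in binary. It returns $\langle a,x\rangle$, truncated to a polynomial number of binary digits chosen by the scheme.

The circuit may depend arbitrarily on the model, so learned matrices and learned decoders are included. Each measurement may depend on the earlier ones. Randomized schemes are covered by fixing their best coins.

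**Definition 3.** An efficient function is *one-way* if every efficient algorithm, given its value at a uniformly random input, finds a preimage with only negligible probability.

## 4 A Generator That Hides Its Latent Vector

Throughout this section we assume that one-way functions exist.

Most coordinates of our signal form a *body*, which resembles Gaussian noise. Each layer of its digits is produced from a short seed. A small *header* stores each seed, masked by a hash of the next finer layer. A nonlinear sensor can read the digits, correct errors and remove the masks. For a linear scheme, the noise hides the finest layer, and each hidden layer in turn hides the seed of the layer above it.

### 4.1 Digits and Headers

Fix $\varepsilon,\gamma\in(0,1)$ and put

$$s=\lceil n^\gamma\rceil,\quad \eta=\frac{\varepsilon^2}{100},\quad M=\lfloor\eta n\rfloor,\quad N=n-s-M,\quad \kappa=\lfloor s/2\rfloor,\quad \ell=\lfloor M/2\rfloor.$$

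Then $N\ge(1-2\eta)n$. Write $\mathbb R^n=\mathbb R^s\times\mathbb R^M\times\mathbb R^N$, where the last two blocks are the header and the body. Let $b$ be the least power of $4$ above $2^{C/\varepsilon}$, for a sufficiently large absolute constant $C$, and let $[b]=\{0,\dots,b-1\}$.

**Codes.** We use the following consequence of code concatenation [13]. There is an absolute constant $C_0$ such that, for every $\theta\in(0,1)$ and all large $p$, some linear map sends $\mathbb F_2^p$ to at most $C_0\theta^{1/3}p$ bits and allows efficient recovery of every vector of weight at most $\theta p$. This supplies two tools.

- Taking a kernel gives an encoder $\mathrm{Enc}_p:\{0,1\}^{\lfloor p/2\rfloor}\to\{0,1\}^p$ that is efficiently decodable from $\theta_0p$ errors, with $\theta_0>0$ absolute.
- Treating each bit plane separately gives a sketch $\mathrm{syn}:[b]^N\to\{0,1\}^R$. One can efficiently recover $d$ from $\mathrm{syn}(d)$ and any string that differs from $d$ in at most $22N/\sqrt b$ places. Here $R=O(Nb^{-1/6}\log b)\le\eta n/4$, so $R+\kappa\le\ell$.

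**The leading digit.** Let $\varphi$ be the standard normal density. Choose a law $\pi$ on $[b]$, with dyadic probabilities, such that

$$\sqrt b\Big(\frac{d+u}{b}-\frac12\Big)\ \text{ has density at most } e^\eta\varphi\tag{2}$$

for independent $d\sim\pi$ and $u\sim\mathrm{Unif}[0,1)$. This is possible because the lower Riemann sum of $\varphi$ on $[-\sqrt b/2,\sqrt b/2]$, with mesh $b^{-1/2}$, is $1-O(b^{-1/2})>e^{-\eta}$.

**Pseudorandom digits.** One-way functions yield pseudorandom generators of any polynomial stretch [17]. Hence there are efficient maps $D_1,D:\{0,1\}^\kappa\to[b]^N$ whose outputs on a uniform seed are indistinguishable from $\pi^{\otimes N}$ and from the uniform law, respectively. That is, every efficient test has negligible advantage.

Draw independent uniform seeds $\omega_1,\dots,\omega_n\in\{0,1\}^\kappa$. Put $d_1=D_1(\omega_1)$, and $d_j=D(\omega_j)$ for $j\ge2$. Let $h:[b]^N\to\{0,1\}^\ell$ be an efficient function, to be chosen in Lemma 3. Padding with zeros to length $\ell$, define

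$$c_j=\begin{cases}(\mathrm{syn}(d_j),0),&j=1,2,\\ (\mathrm{syn}(d_j),\omega_{j-2},0)\oplus h(d_{j-1}),&3\le j\le n.\end{cases}\tag{3}$$

Finally, let

$$v=\sum_{j=1}^n b^{-j}\,\mathrm{Enc}_s(\omega_j)\in\mathbb R^s,\qquad w=\sum_{j=1}^n b^{-j}\big(\mathrm{Enc}_M(c_j),d_j\big)\in\mathbb R^{M+N}.$$

Call $d\in[b]^N$ *regular* if at most $3N/\sqrt b$ of its entries lie outside $[\sqrt b,b-\sqrt b)$. By Hoeffding's inequality and pseudorandomness, $d_2,\dots,d_n$ are all regular except with negligible probability.

### 4.2 The Network

The next lemma converts robust digital decoding into a ReLU network whose Lipschitz constant does not grow with the number of scales. On $\mathbb R^p$, write $|y|=\|y\|_1/p$, and put $r_j=b^{-j-1}$. Distances to boxes are measured in $|\cdot|$.

**Lemma 1.** *Consider a finite rooted tree of depth $T\le n$. Each node $\alpha$ of depth $j\ge1$ has an axis-parallel box $B_\alpha\subseteq[0,1]^p$ and a nonnegative label $q_\alpha\in\mathbb R^{p'}$, where $p,p'\le n$. Assume that nodes are efficiently recognizable strings, from which boxes and labels are efficiently computable in binary. Assume also the following for every node $\alpha$ of depth $j\ge1$.*

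*(a) Every point in the box of a child of $\alpha$ is within $4r_j$ of $B_\alpha$.*

*(b) An efficient decoder returns $\alpha$ when given $j$ and any point of $r_j\mathbb Z^p\cap[0,1]^p$ within $11r_j$ of $B_\alpha$.*

*(c) $\|q_\alpha\|_\infty\le b^3r_j$.*

*Then there is a polynomial-size ReLU network $F$ with $\|F(y)-F(y')\|_\infty\le b^3|y-y'|$ for all $y,y'\in\mathbb R^p$. If $y$ is within $5r_T$ of the box of a depth-$T$ node, then $F(y)$ is the sum of the labels on the path to that node.*

Two applications of Lemma 1 give maps between $v$ and $w$.

**Lemma 2.** *There are polynomial-size ReLU networks $\Phi:\mathbb R^s\to\mathbb R^{M+N}$ and $\Psi:\mathbb R^{M+N}\to\mathbb R^s$, both $b^3$-Lipschitz from $|\cdot|$ to $\|\cdot\|_\infty$, such that $\Phi(v)=w$ for all seeds. If $d_2,\dots,d_n$ are regular, then $\|\Psi(w)-v\|_\infty\le b^{3-n}$.*

The proofs are in the supplementary document. Let $\lambda=\lceil\sqrt{n/s}\rceil$, and define on $\mathbb R^s\times\mathbb R^{n-s}$

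$$G_1(y_1,y_2)=\big(y_1,\ y_2+\Phi(y_1/\lambda)\big),\qquad G_2(y_1,y_2)=\big(y_1-\lambda\Psi(y_2),\ y_2\big).$$

Let $\Lambda$ subtract $1/2$ from each body coordinate and then multiply the whole vector by $\sqrt b$. Our generator and latent vector are

$$G=\Lambda\circ G_2\circ G_1,\qquad z=(\lambda v,0).\tag{4}$$

Since $|y|\le\|y\|/\sqrt p$ on $\mathbb R^p$, both $\Phi(\cdot/\lambda)$ and $\lambda\Psi$ are $2b^3$-Lipschitz in the Euclidean norm. Each coupling layer is inverted by changing one sign. Hence $G$ is an $L$-flow with $L=b^7=2^{O(1/\varepsilon)}$. The vector $z$ is $s$-sparse and efficiently samplable, and

$$G(z)=\Lambda\big(\lambda(v-\Psi(w)),\,w\big).\tag{5}$$

## 5 Sample Complexity Results for Linear Sensing

We first choose the mask $h$. For $u\in[0,1)^N$, let $d,d'\in[b]^N$ be its first and second layers of base-$b$ digits. For $\sigma\in\{0,1\}^R$ and $c\in\{0,1\}^\ell$, set

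$$f_{\sigma,c}(u)=\mathbf 1\{\mathrm{syn}(d)=\sigma\}\Big(\mathbf 1\{(\mathrm{syn}(d'),0)\oplus h(d)=c\}-2^{-\ell}\Big),$$

and extend $f_{\sigma,c}$ by zero outside the cube. A *linear test* is a function $\mathcal D:\mathbb R^N\to\{0,1\}$ computed measurably from at most $(1-\varepsilon/2)N$ adaptive, exact linear queries. Its computing power is unrestricted.

**Lemma 3.** *Let $\mathcal E$ be any family of $2^{\mathrm{poly}(n)}$ measurable subsets of $[0,1)^N$. There is an efficient $h$ such that, for all $\sigma$ and $c$,*

*(a) $\big|\int f_{\sigma,c}\,\mathcal D\big|\le4^{-N}$ for every linear test $\mathcal D$;*

*(b) $\big|\int_E f_{\sigma,c}\big|\le2^Nb^{-N/2}$ for every $E\in\mathcal E$.*

Fix such an $h$. The family $\mathcal E$ is needed only for Theorem 4.

Next we compare (1) with an *ideal experiment*, in which the scheme measures $\tilde x+\tau g$ for

$$\tilde x=\Lambda\Big(0,\ \sum_{j=1}^nb^{-j}\mathrm{Enc}_M(c_j),\ \sum_{j=1}^nb^{-j}d_j+b^{-n}\xi\Big),\qquad \xi\sim\mathrm{Unif}[0,1)^N.\tag{6}$$

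In this experiment $d_1\sim\pi^{\otimes N}$, while $d_2,\dots,d_n$ and $c_3,\dots,c_n$ are uniform, all independently. Only $c_1$ and $c_2$ still follow (3).

**Lemma 4.** *Consider an efficient linear scheme with at most $(1-\varepsilon/2)N$ measurements. Let $W$ be an efficiently decidable event that depends only on $(\hat x,d_1)$. Then the probabilities of $W$ under (1) and in the ideal experiment differ by a negligible amount.*

In the ideal experiment the body is essentially white noise. This leads to the main result.

**Theorem 1.** *Suppose that one-way functions exist. Let $\varepsilon,\gamma\in(0,1)$ and $s=\lceil n^\gamma\rceil$. There are an $L$-flow $G$, with $L=2^{O(1/\varepsilon)}$, and an efficiently samplable $s$-sparse vector $z$ with the following property. For every $\tau\in[2^{-n},1]$, every $m$, and every efficient linear scheme with $m$ measurements,*

$$\|G(z)\|^2\le(1+\varepsilon)n\qquad\text{and}\qquad\|\hat x-G(z)\|^2\ge n-m-\varepsilon n,$$

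*except with negligible probability.*

At small noise, the bound is sharp up to $O(\varepsilon n)$ for every $m\le n$. Reading $m$ random coordinates and setting the others to zero gives mean squared error $(1-m/n)\|G(z)\|^2+m\tau^2$.

Three further consequences follow from the construction.

- The support of $z$ is fixed and known. The theorem therefore also applies to dense-latent generators $\mathbb R^s\to\mathbb R^n$, as in [4].
- Let $\mathcal P_s$ keep the $s$ entries of largest magnitude. Then $G\circ\mathcal P_s\circ G^{-1}$ is an efficient $L^2$-approximate projection onto $\mathcal S_{s,G}$, and quantizing the latent vector gives an efficient codec. So the obstruction in [18] extends to all efficient algorithms and all matrices, and the projection hypothesis of [3] cannot be dropped.
- The choice $s=\lceil n^\gamma\rceil$ serves only to make the seeds long enough. If subexponentially secure one-way functions exist, the same proof allows $s=\mathrm{polylog}(n)$.

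The next theorem shows that the assumption of Theorem 1 is necessary. Its information-theoretic part is essentially known [4, 19].

**Theorem 2.** *Consider any model that admits a $\Gamma$-stable sensor with $m_0$ outputs. Then $O(m_0\log(2\Gamma)+\log n)$ nonadaptive linear measurements suffice to find $\hat x$ with*

$$\|\hat x-G(z)\|\le16\tau\sqrt n$$

*with probability $1-O(1/n)$. If one-way functions do not exist, an efficient linear scheme achieves this for infinitely many $n$.*

The implied constants may depend on the polynomials that bound the size of the model.

## 6 Nonlinear Sensing and Proximal Recovery

For a flow, a nonlinear sensor can reduce the problem to classical CS. The proximal step of [22], applied to the squared loss, then becomes iterative hard thresholding [6].

**Theorem 3.** *Let $G$ be an $L$-flow. Let $B\in\mathbb R^{m\times n}$ have independent uniform entries $\pm1/\sqrt m$, where $m\ge C_1s\log(en/s)$ and $C_1$ is an absolute constant. With probability $1-e^{-\Omega(m)}$, the sensor $\mathcal A=B\circ G^{-1}$ is $2L$-stable.*

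*Moreover, fix $x\in\mathbb R^n$, let $y=\mathcal A(x)+e$, and iterate*

$$z_0=0,\qquad z_{t+1}=\mathcal P_s\Big(z_t-\nabla_z\tfrac12\|y-\mathcal A(G(z))\|^2\big|_{z=z_t}\Big).$$

*With probability $1-e^{-\Omega(m)}$, for all $e$ and $t$,*

$$\|G(z_t)-x\|\le11L^2\min_{x'\in\mathcal S_{s,G}}\|x-x'\|+5L\|e\|+2^{-t}L\|G^{-1}(x)\|.$$

*For signals $x\in\mathcal S_{s,G}$, the bound holds for all of them simultaneously.*

**Corollary 1.** *The following statements are equivalent.*

*(i) One-way functions exist.*

*(ii) Some model has an $O(1)$-stable sensor with $m_0$ outputs, while every efficient linear scheme with $O(m_0+\log n)$ measurements achieves error at most $16\tau\sqrt n$ only with probability $o(1)$.*

*(iii) For all $\varepsilon,\gamma\in(0,1)$, there is a flow satisfying the conclusion of Theorem 1.*

Theorem 1 gives (i)⇒(iii). Theorem 3, with $\varepsilon=\gamma=1/2$ and $\tau=2^{-n}$, gives (iii)⇒(ii). Theorem 2 gives (ii)⇒(i). Thus any unbounded advantage in the sense of (ii) forces a gap of $O(n^\gamma\log n)$ against almost $n$ measurements.

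Nonlinearity alone is not enough: the sensor must also be large. A *digital sensor of size $n^K$ and rate $\rho$* is a Boolean circuit with at most $n^K$ gates and $\rho n$ output bits. Its inputs are the digits $\lfloor2^jx_k\rfloor\bmod2$ for $k\le n$ and $|j|\le n^K$.

**Theorem 4.** *For every integer $K\ge1$, the flow in Theorem 1 can be chosen, with the same $L$, so that the following also holds. For every digital sensor of size $n^K$ and rate $\rho$, and every efficient decoder applied to its output,*

$$\|\hat x-G(z)\|^2\ge(2^{-2\rho}-\varepsilon)n,$$

*except with negligible probability.*

Here $2^{-2\rho}$ is Shannon's distortion–rate function for white Gaussian noise. In contrast, rounding the sensor of Theorem 3 gives a digital sensor of larger polynomial size that achieves error $O(\tau\sqrt n+1/n)$ with $O(s\log^2n)$ bits. Computation at the sensor therefore cannot be replaced by any polynomial amount of computation at the decoder.

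## 7 Conclusions

We showed that the advantage of stable nonlinear sensing over linear sensing is computational, and that it exists exactly when one-way functions do. In that case a well-conditioned nonlinear change of basis can make sparsity worthless to every efficient linear scheme, while a neural sensor retains the classical CS guarantee.

Our generator is deep and purpose-built, and its hard latent law is not Gaussian. The results do not show that the same mechanism causes the gains measured on image data. It remains open whether the separation holds for shallow generators, and how the best linear sampling rate depends on the condition number.

# Supplementary Document

We use the following standard facts. Let $\zeta\sim\mathcal N(0,I_N)$.

**(F1)** Given the answers to $m$ adaptive linear queries, $\zeta$ has law $\mathcal N(x_0,Q)$, where $Q$ is an orthogonal projection of rank at least $N-m$ and $Qx_0=0$. This follows by conditioning on one query at a time.

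**(F2)** For every $a$, $\Pr(\|Q\zeta-a\|\le t)\le\Pr(\|Q\zeta\|\le t)$, by Anderson's inequality. Also, $\Pr(\chi_r^2\le r-t)\le e^{-t^2/(4r)}$ for $t\ge0$ [23].

**(F3)** Let $t$ be even. Let the variables $Y_d$ be $t$-wise independent, with mean zero, $|Y_d|\le y_d$ and $\sum_d y_d^2\le V$. Then

$$\Pr\Big(\Big|\sum_dY_d\Big|>4\sqrt{tV}\Big)\le2^{-t}.$$

Indeed, the $t$-th moment is the same as for independent variables. Symmetrization and Khintchine's inequality bound it by $2^t(tV)^{t/2}$.

## A Proof of Lemma 1

For a node $\alpha$ of depth $j$, put

$$\beta_\alpha(y)=\min\Big\{1,\Big(2-\frac{\mathrm{dist}(y,B_\alpha)}{5r_j}\Big)_+\Big\}.$$

Let $F_j=\sum\beta_\alpha q_\alpha$, summed over the nodes of depth $j$, and let $F=\sum_jF_j$. Call $\alpha$ *active* at $y$ if $\mathrm{dist}(y,B_\alpha)\le10r_j$.

*Values and Lipschitz constant.* Clip $y$ to $\bar y\in[0,1]^p$. This does not increase its distance to any box. A grid point within $r_j$ of $\bar y$ is then within $11r_j$ of every active box of depth $j$. By (b), at most one node of each depth is active.

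Suppose a node of depth $j+1$ is active. By (a), its parent's box is at distance at most $4r_j+10r_{j+1}<5r_j$ from $y$. The parent's function $\beta$ therefore equals $1$ near $y$.

So the active nodes form a path starting at depth one. Near $y$, all but the last of them have $\beta=1$, and all inactive nodes have $\beta=0$. By (c), the last term has Lipschitz constant at most $b^3$. Hence $F$ is locally, and so globally, $b^3$-Lipschitz. The claimed values follow from the same description.

*Exact computation.* We use a median over shifted grids, a device similar to one in [26]. Fix $j$ and let $P=2p+1$. For $i=0,\dots,P-1$, consider the numbers $t_k=\bar y_k/r_j+i/P$. Call $i$ *good* if every $t_k$ is at distance at least $1/(2P)$ from the integers. Each coordinate excludes at most one $i$, so at least $p+1$ indices are good.

For a good $i$, successive comparison and subtraction extracts the binary digits of each $\lfloor t_k\rfloor$. Each comparison with an integer $a$ is computed exactly by

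$$\mathrm{ReLU}\big(2P(t-a)\big)-\mathrm{ReLU}\big(2P(t-a)-1\big).$$

ReLU units simulate Boolean gates exactly on bits. We can therefore run the decoder of (b) on $(r_j\lfloor t_k\rfloor)_k$ and compute the box and label of the resulting candidate $\alpha$. If the candidate is not a node of depth $j$, we use the label $0$.

The distance from the original $y$ to this box is an average of ReLU terms, so $\beta_\alpha(y)$ is computed exactly. The product $\beta_\alpha(y)q_\alpha$ is obtained digit by digit, since $\beta\cdot\mathrm{bit}=\mathrm{ReLU}(\beta+\mathrm{bit}-1)$.

If some depth-$j$ node is active, it is the candidate. Otherwise the result is zero. Thus every good index yields $F_j(y)$, and so does the coordinatewise median over all indices. A sorting network of minima and maxima computes this median. The total size is polynomial. ∎

## B Proof of Lemma 2

In both trees below, condition (a) implies that a point within $11r_j$ of a depth-$j$ box is within $11r_i$ of the box of its depth-$i$ ancestor. We may therefore decode one level at a time.

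*The network $\Phi$.* The nodes are the strings $(\omega_1,\dots,\omega_j)$ with $j\le n$. The box of such a node is the single point $\sum_{i\le j}b^{-i}\mathrm{Enc}_s(\omega_i)$. Its label is $b^{-j}(\mathrm{Enc}_M(c_j),d_j)$, which depends only on these seeds. Conditions (a) and (c) are immediate.

For (b), suppose the levels before $i$ are known. Subtract them and multiply by $b^i$. The result is within $\ell_1$-distance $11s/b$ of $\mathrm{Enc}_s(\omega_i)$. Rounding makes at most $22s/b\le\theta_0s$ errors, so $\omega_i$ is recovered. Lemma 1 gives $\Phi(v)=w$.

*The network $\Psi$.* Let $p=M+N$ and $\mu=b^{-1/2}$. For an arbitrary string $(c_1,d_1,\dots,c_j,d_j)$, write $\bar c_i=c_i$ for $i\le2$ and $\bar c_i=c_i\oplus h(d_{i-1})$ for $i\ge3$. The string is a node if $j\le n-1$, each $\bar c_i$ begins with $\mathrm{syn}(d_i)$, and $d_2,\dots,d_j$ are regular. Its box is

$$\sum_{i\le j}b^{-i}\big(\mathrm{Enc}_M(c_i),d_i\big)+\{0\}\times b^{-j}[\mu,1-\mu]^N.$$

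Its label is $0$ for $j\le2$. For $j\ge3$ it is $b^{2-j}\mathrm{Enc}_s(\omega)$, where $\omega$ consists of bits $R+1,\dots,R+\kappa$ of $\bar c_j$. Thus (c) holds.

For (a), take a point in a child's box. Its header coordinates differ from the parent's by at most $r_j$. A body coordinate lies in the parent's interval if its new digit is in $[\sqrt b,b-\sqrt b)$. By regularity there are at most $3\mu N$ other body coordinates, and each is within $\mu b^{-j}$ of that interval. The distance is therefore at most $r_j+3\mu^2b^{-j}=4r_j$.

For (b), subtract the levels before $i$ and multiply by $b^i$. The result is within $\ell_1$-distance $11p/b$ of

$$\{\mathrm{Enc}_M(c_i)\}\times\big(d_i+[\mu,1-\mu]^N\big).$$

Rounding the header makes at most $22p/b\le\theta_0M$ errors. This recovers $c_i$, and hence $\bar c_i$ and $\mathrm{syn}(d_i)$. Taking integer parts in the body makes at most $11p/(b\mu)\le22N/\sqrt b$ errors, so the sketch recovers $d_i$.

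Finally, suppose that the actual digits $d_2,\dots,d_n$ are regular. Their first $n-1$ levels form a node, and the calculation for (a) places $w$ within $4r_{n-1}$ of its box. Therefore

$$\Psi(w)=\sum_{j\le n-3}b^{-j}\mathrm{Enc}_s(\omega_j),$$

which differs from $v$ by at most $b^{3-n}$ in each coordinate. ∎

## C Proof of Lemma 3

Identify $[b]^N$ with the field of $b^N$ elements. Let $h$ be a uniformly random polynomial of degree less than $t$, truncated to $\ell$ bits. Its values are uniform and $t$-wise independent. We will take $t$ even and polynomial in $n$, so every outcome is efficient. Write $f=f_{\sigma,c}$. For each $u$, the value $f(u)$ depends on $h$ only through $h(d)$, and it has mean zero.

*Step 1: reduction to affine subspaces.* Let $Z$ be the set of points having some coordinate in $b^{-2}\mathbb Z$, and put $\psi(u)=\min\{1,16^N\mathrm{dist}(u,Z)\}$, with Euclidean distance. Then

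$$\int_{[0,1)^N}(1-\psi)\le2Nb^216^{-N}.$$

Let $\varphi_N$ be the density of $\zeta$, and set $H=f\psi/\varphi_N$. On the cube, $1/\varphi_N\le(2\pi e)^{N/2}\le5^N$. The function $f$ is constant on each cell of side $b^{-2}$, and $\psi$ vanishes on the cell boundaries. Hence $|H|\le5^N$, and $H$ is Lipschitz on $\mathbb R^N$ with constant $5^N(16^N+\sqrt N)\le100^N$.

A linear test is determined by the answers to its queries. By (F1),

$$\Big|\int f\psi\,\mathcal D\Big|=\big|\mathbb E[H(\zeta)\mathcal D(\zeta)]\big|\le\sup_{x_0,Q}\big|\mathbb EH(x_0+Q\zeta)\big|,$$

where $Qx_0=0$ and $\operatorname{rank}Q\ge\varepsilon N/2$. We may assume $\|x_0\|\le\sqrt N$, since otherwise the affine subspace misses the cube. The right side no longer involves the test.

This set of pairs has a $1000^{-N}$-net of size $2^{O(N^3)}$ in the metric $\|x_0-x_0'\|+\|Q-Q'\|_F$. Passing to the net changes the expectation by at most $10^{-N}$.

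*Step 2: a fixed subspace.* Fix a pair in the net. Let $\nu_d$ be the probability that $x_0+Q\zeta$ lies in the cell $(d+[0,1)^N)/b$. This cell is contained in a ball of radius $\sqrt N/(2b)$. By (F2) and Markov's inequality,

$$\nu_d\le e^{N/8}\,\mathbb Ee^{-b^2\|Q\zeta\|^2/2}=e^{N/8}(1+b^2)^{-\operatorname{rank}Q/2}\le e^{N/8}b^{-\varepsilon N/2}.$$

Split $\mathbb EH(x_0+Q\zeta)=\sum_dY_d$ according to these cells. Each $Y_d$ is a mean-zero function of $h(d)$, with $|Y_d|\le5^N\nu_d$. Since $\sum_d\nu_d\le1$,

$$\sum_d(5^N\nu_d)^2\le\big(25e^{1/8}b^{-\varepsilon/2}\big)^N\le100^{-N}$$

by the choice of $b$. By (F3), $|\sum_dY_d|\le4\sqrt t\,10^{-N}$ except with probability $2^{-t}$.

*Step 3: a fixed set.* For $E\in\mathcal E$, split $\int_Ef$ over the same $b^N$ cells. Each term is a mean-zero function of $h(d)$, bounded by $b^{-N}$. Thus $|\int_Ef|\le4\sqrt t\,b^{-N/2}$ except with probability $2^{-t}$.

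*Step 4: union bound.* Over all $\sigma$ and $c$, there are at most $2^N(2^{O(N^3)}+|\mathcal E|)$ bad events. For a large enough polynomial $t$, some $h$ avoids them all. Part (b) follows because $4\sqrt t\le2^N$. Part (a) follows from

$$2Nb^216^{-N}+(1+4\sqrt t)10^{-N}\le4^{-N}.\qquad∎$$

## D Proof of Lemma 4

For $0\le i\le n$, define an experiment $\mathcal H_i$ in which the scheme measures $\tilde x+\tau g$, with $\tilde x$ as in (6), and:

- $d_j$ is generated from $\omega_j$ for $j\le i$, and has its independent ideal law for $j>i$;
- $c_j$ follows (3) for $j\le i+2$, and is independent and uniform for $j>i+2$.

Thus $\mathcal H_0$ is the ideal experiment.

*From (1) to $\mathcal H_n$.* If $d_2,\dots,d_n$ are regular, then (5) and Lemma 2 give

$$\|G(z)-\tilde x\|\le3\sqrt{bn}\,b^{3-n}\le4^{-n}.$$

Given the seeds and $\xi$, the two noisy inputs are Gaussians at total variation distance at most $4^{-n}/\tau\le2^{-n}$. So $\Pr(W)$ changes negligibly.

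We now pass from $\mathcal H_i$ to $\mathcal H_{i-1}$, for $i\ge1$, in two steps.

*Step 1: replace $c_{i+2}$ by a uniform string.* This step is omitted if $i+2>n$. Fix $g$, the seeds $\omega_1,\dots,\omega_i$, and all $c_j$ with $j>i+2$. The remaining randomness is

$$u=\sum_{j>i}b^{i-j}d_j+b^{i-n}\xi.$$

It is uniform on $[0,1)^N$, and its first two digit layers are $d_{i+1}$ and $d_{i+2}$.

The body of the input is a fixed vector plus $b^{1/2-i}u$. The header is determined by $\sigma=\mathrm{syn}(d_{i+1})$ and $c=c_{i+2}\oplus(0,\omega_i,0)$. The layer $d_1$ is fixed. Hence, for each value of $(\sigma,c)$, the indicator of $W$ is a linear test $\mathcal D_{\sigma,c}(u)$.

Before the replacement, $c=(\mathrm{syn}(d_{i+2}),0)\oplus h(d_{i+1})$. Afterwards, $c$ is uniform. By Lemma 3(a), the probability of $W$ changes by

$$\Big|\sum_{\sigma,c}\int f_{\sigma,c}\,\mathcal D_{\sigma,c}\Big|\le2^{R+\ell}4^{-N}\le2^{-N}.\tag{7}$$

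*Step 2: replace $d_i$ by an ideal sample.* The seed $\omega_i$ now enters only through $d_i$. Given $d_i$, a distinguisher can generate all the other variables, run the scheme and decide $W$. Pseudorandomness therefore makes the change negligible.

We check that the real variables $\tau g$ and $\xi$ do not obstruct this simulation. The scheme can issue only $2^{\mathrm{poly}(n)}$ different vectors $a$. For each $a\ne0$, its measurement contains a Gaussian term with standard deviation at least $2^{-\mathrm{poly}(n)}$. By a union bound, there is a polynomial $P$ such that, except with probability $2^{-n}$, none of these measurements is within $2^{-P}$ of a truncation boundary. Approximating $\tau g$ and $\xi$ to polynomially many bits then changes no answer. These approximations are independent of $d_i$, so their best values can be built into the distinguisher.

There are at most $2n$ steps in total. The index with the largest change can also be built into the distinguisher, so the total change is negligible. ∎

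## E Proof of Theorem 1

Take $G$ and $z$ from (4), and put $\bar x=\sqrt b\,(d_1/b-\tfrac12\mathbf 1)\in\mathbb R^N$. The bodies of $G(z)$ and of $\tilde x$ are both within $\sqrt{n/b}$ of $\bar x$.

*The norm.* For $d_1\sim\pi^{\otimes N}$, (2) gives $\mathbb E\bar x_k^2\le(e^{\eta/2}+b^{-1/2})^2\le1+\varepsilon/4$. Hoeffding's inequality and pseudorandomness imply that the actual $\bar x$ satisfies $\|\bar x\|^2\le(1+\varepsilon/2)n$ except with negligible probability. On the regularity event, (5) shows that the other two blocks have squared norm $O(n/b)$. Hence $\|G(z)\|^2\le(1+\varepsilon)n$.

*The error.* Let $\Delta=n-m-\varepsilon n$. We may assume $\Delta>0$, in which case

$$N-m\ge\Delta+3\varepsilon n/4.\tag{8}$$

In particular, Lemma 4 applies. Let $W$ be the event

$$\|\hat x_{\rm body}-\bar x\|^2\le\Delta+\varepsilon n/8.$$

Since $3/\sqrt b\le\varepsilon/8$, the triangle inequality gives two implications. Under (1), the event $\|\hat x-G(z)\|^2<\Delta$ implies $W$. In the ideal experiment, $W$ implies

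$$\|\hat x_{\rm body}-\tilde x_{\rm body}\|^2\le\Delta+\varepsilon n/4.\tag{9}$$

It remains to bound the ideal probability of (9).

Fix $g$ and $c_3,\dots,c_n$, which are independent of the body. For each of the at most $4^\ell$ values of $(c_1,c_2)$, the scheme becomes a procedure that makes $m$ adaptive linear queries to the body. We take a union bound over these procedures, each run on the unconditioned body.

By (2), the density of the body is at most $e^{\eta N}\varphi_N$. For a standard Gaussian body, (F1), (F2) and (8) bound the probability of (9) by

$$\Pr\big(\chi^2_{N-m}\le N-m-\varepsilon n/2\big)\le e^{-\varepsilon^2n/16}.$$

The ideal probability of $W$ is thus at most $4^\ell e^{\eta N}e^{-\varepsilon^2n/16}\le e^{-\varepsilon^2n/25}$. Lemma 4 completes the proof. ∎

## F Proof of Theorem 2

Let $m$ be a large constant multiple of $m_0\log(2\Gamma)+\log n$. If $m\ge n$, read all coordinates. Otherwise, let $A$ be an $m\times n$ matrix of independent random signs. Fix $x^*=G(z)$ and put

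$$U_r=\{x'-x^*:\ x'\in\mathcal S_{s,G},\ \|x'-x^*\|\le r\}.$$

For $\delta\le1$, a $\delta r$-separated subset of $x^*+U_r$ is mapped by the stable sensor to a $\delta r/\Gamma$-separated subset of a ball of radius $\Gamma r$ in $\mathbb R^{m_0}$. It therefore has at most $(3\Gamma^2/\delta)^{m_0}$ points. By Dudley's inequality, the Gaussian width of $U_r$ is $O(r\sqrt{m_0\log(2\Gamma)})$.

The matrix deviation inequality [30, Section 9.1] states that, with probability at least $1-2e^{-t^2}$,

$$\sup_{u\in U_r}\big|\|Au\|-\sqrt m\|u\|\big|\le C'\big(\mathrm{width}(U_r)+tr\big).$$

Take $t$ to be a small constant multiple of $\sqrt m$, so that the right side is at most $r\sqrt m/4$.

Every possible output $z'$ of the sampler satisfies $\|G(z')\|\le2^{\mathrm{poly}(n)}$. Take a union bound over the polynomially many relevant radii $r=2^j\tau$. With probability $1-O(1/n)$, every such $z'$ with $\|G(z')-x^*\|>\tau$ satisfies

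$$\|A(G(z')-x^*)\|\ge\tfrac12\sqrt m\,\|G(z')-x^*\|.\tag{10}$$

Let $y$ be $Ax$ truncated to multiples of $2^{-n}$. Call a sampler output $z'$ *consistent* if $\|y-AG(z')\|\le4\tau\sqrt{mn}$. With probability $1-O(1/n)$, we have $\|g\|\le2\sqrt n$ and $\|Ag\|\le\frac32\sqrt m\|g\|$, so the true $z$ is consistent. By (10), every consistent $z'$ then satisfies $\|G(z')-x^*\|\le16\tau\sqrt n$. This proves the first claim.

For the second claim, consider the efficient function that uses its input bits to sample $z$, $A$ and the noise, and outputs

$$\big(A,\ y,\ \mathbf 1\{z\text{ is consistent}\}\big).$$

As in Section D, sampling the noise to polynomial precision changes the law of $(z,A,y)$ negligibly.

By Yao's amplification theorem [33; 12, Section 2.3], if one-way functions do not exist, then every efficient function can be efficiently inverted with probability at least $1-1/n$ for infinitely many $n$. Run this inverter on $(A,y,1)$. Any preimage yields a consistent $z'$, and we output $G(z')$. Fixing the best $A$ gives the required scheme. ∎

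## G Proof of Theorem 3

With probability $1-e^{-\Omega(m)}$, the matrix $B$ has restricted isometry constant at most $1/4$ at order $3s$ [2]. Since $\mathcal A(G(z))=Bz$ for every $z$, stability follows.

Let $z^*=\mathcal P_s(G^{-1}(x))$ and $u=G^{-1}(x)-z^*$. Then $\|u\|\le L\min_{x'\in\mathcal S_{s,G}}\|x-x'\|$. With probability $1-e^{-\Omega(m)}$ we have $\|Bu\|\le2\|u\|$. For $x\in\mathcal S_{s,G}$ this is automatic, since $u=0$.

Put $q=z_t+B^{\mathsf T}(y-Bz_t)$, and let $J$ be the union of the supports of $z^*$ and $z_{t+1}$. Since $z_{t+1}$ is a best $s$-sparse approximation of $q_J$, restricted isometry gives

$$\|z_{t+1}-z^*\|\le2\|q_J-z^*\|\le\tfrac12\|z_t-z^*\|+\sqrt5\,\|Bu+e\|.$$

Hence $\|z_t-z^*\|\le2^{-t}\|z^*\|+10\|u\|+5\|e\|$. The claim follows from $\|G(z_t)-x\|\le L(\|z_t-z^*\|+\|u\|)$. ∎

## H Proof of Theorem 4

We may assume $4^\rho<1/\varepsilon$. Linearity and the bound on $m$ were used only in (7) and in bounding the probability of (9). We redo these two steps.

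*The masking step.* Let $P=n^K+n^2$. In Lemma 3, take $\mathcal E$ to consist of the sets

$$\{u\in[0,1)^N:\ \mathcal C(x_0+b^{1/2-i}(0,0,u))=y\}.$$

Here $\mathcal C$ ranges over digital sensors of size $n^K$ whose rate satisfies this bound, $y$ over their outputs, $i$ over $1,\dots,n$, and $x_0$ over $2^{-P}\mathbb Z^n$. Only $x_0$ modulo $2^{n^K+1}$ matters. Thus $\mathcal E$ has $2^{\mathrm{poly}(n)}$ members and does not depend on $h$.

In Step 1 of Section D, for fixed $(\sigma,c)$, the input has the displayed form with a real offset $x_0$. Round this offset down to the grid. The digits read outside the body do not change. Each body coordinate is uniform on an interval of length at least $b^{-n}$. So the digits read in the body change on a set of measure at most

$$N2^{-P}\big(2^{n^K}+2b^n\big)\le2^{-n^2/2}.$$

After rounding, $W$ is a disjoint union of at most $2^{\rho n}\le\varepsilon^{-N}$ members of $\mathcal E$. By Lemma 3(b),

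$$\Big|\int f_{\sigma,c}\mathbf 1_W\Big|\le\Big(\frac{2}{\varepsilon\sqrt b}\Big)^N+2^{-n^2/2}\le4^{-N}.$$

Thus (7) holds, and Lemma 4 extends to these sensors.

*The ideal experiment.* Put $\Delta=(4^{-\rho}-\varepsilon)n$ and define $W$ as in Section E. The decoder has at most $2^{\rho n}$ possible outputs. Event (9) therefore places the body in one of $2^{\rho n}$ fixed balls, each of squared radius at most $\delta N$, where $\delta=4^{-\rho}e^{-\varepsilon/2}$.

Each ball has volume at most $(2\pi e\delta)^{N/2}$. Its intersection with $\{\|\zeta\|^2\ge(1-\varepsilon/4)N\}$ thus has Gaussian measure at most

$$(\delta e^{\varepsilon/4})^{N/2}=2^{-\rho N}e^{-\varepsilon N/8}.$$

By (2) and (F2), the ideal probability of $W$ is at most

$$e^{\eta N}\Big(e^{-\varepsilon^2N/64}+2^{\rho(n-N)}e^{-\varepsilon N/8}\Big).$$

Since $2^{\rho(n-N)}\le\varepsilon^{-\eta n}\le e^{\varepsilon n/100}$, this is exponentially small. This last estimate is the classical sphere-covering converse for a Gaussian source [15]. ∎
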